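\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1:}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\tail}{{\rm tail}}

\begin{document}

\title{A counting proof of the upper bounds for secure network computation of vector linear functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error computation of a vector linear function over a directed acyclic network whose sources hold independent uniform messages and keys. A second vector linear function must remain perfectly secret from a wiretapper who reads at most $r$ edges. Xu, Chen and Ge obtained two upper bounds on the secure computing capacity of this model by two separate entropy arguments. We prove both bounds, for all linear and nonlinear codes, by one short counting argument. If the rate is too high, the pigeonhole principle gives two inputs with different secrets that send the same messages across a cut. Splicing these inputs leads to a contradiction. The argument needs weaker hypotheses than either bound, and on an explicit network it gives the exact capacity while neither of the two bounds does. We also show by an example that the weak partitions in these bounds cannot be replaced by arbitrary partitions into cuts, which answers a question of Xu, Chen and Ge.
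\end{abstract}

\begin{IEEEkeywords}
Secure network function computation; vector linear function; cut-set bound; pigeonhole principle; capacity
\end{IEEEkeywords}

\section{Introduction}

In network function computation, the sink of a directed acyclic network wants a \emph{target function} $f$ of messages held by several sources. The basic question is how many values of $f$ it can obtain per use of the network. Appuswamy {\it et al.}~\cite{AFKZ} bounded this rate by counting the inputs that a cut has to tell apart. Huang {\it et al.}~\cite{HTYG} corrected the bound so that it applies to all networks and functions, and Guang {\it et al.}~\cite{GYYL} improved it by partitioning the cut.

In the secure version of the problem, a wiretapper reads some of the edges and must learn nothing about a \emph{security function} $g$ of the messages. This extends the secure network coding model of Cai and Yeung~\cite{CY}. When $f$ is the sum over a finite field, Guang, Bai and Yeung bounded the capacity for the identity security function~\cite{GBY} and for $g=f$~\cite{BGY}. For the former case, Xu, Ge and Liu~\cite{XGL} proposed enlarging a cut $C$ by an edge set $B$ that intercepts the flow into $C$ from the sources that $C$ does not disconnect.

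Xu, Chen and Ge~\cite{XCG} treated all vector linear $f$ and $g$. Their main result is a pair of upper bounds for arbitrary networks, restated below as Theorems~\ref{thm:first} and~\ref{thm:second}. The first uses a \emph{weak partition} of a cut, and the second also uses a set $B$. Both are proved by chains of conditional entropy identities. The proof of the second also introduces auxiliary functions that separate the contribution of a group of sources from that of $B$. Later, Zhou and Fu~\cite{ZF} gave an entropy bound for general target and security functions. It uses neither a partition nor a set $B$, and for vector linear functions it corresponds to the one-part case of the first bound.

Our approach is closer to the counting arguments for the non-secure problem, and its ingredients are known. Splicing two inputs with a common transcript is the cut-and-paste argument of communication complexity~\cite{Yao,KN}, and it also underlies the partition bound of~\cite{GYYL}. Counting the secrets compatible with one observation goes back to Shannon~\cite{Shannon}. The subspace that we count is taken from~\cite{XCG}, and fixing some of the sources is the counterpart of the conditioning in~\cite{GBY,XCG}. What we add is that a single splice handles the weak partition and the set $B$ together, so that no entropy calculation or auxiliary function is needed.

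This paper makes the following contributions.
\begin{enumerate}
\item We give one self-contained counting proof of both upper bounds of~\cite{XCG}, under their original hypotheses and for arbitrary codes.
\item The proof gives a common generalization of the two bounds (Theorem~\ref{thm:main}). For one explicit network it gives the exact capacity $1$, whereas both earlier bounds are at least $2$.
\item We answer the question in~\cite[Remark~1]{XCG} in the negative. For an arbitrary partition into cuts, both the recovery property asked about there and the first bound can fail.
\end{enumerate}
The code constructions of~\cite{XCG} are not the subject of this paper.

\emph{Organization.} Section~\ref{sec:model} describes the model and states the two bounds. Section~\ref{sec:bounds} contains the proof, followed by two examples. Section~\ref{sec:conclusion} concludes the paper.

\emph{Notation.} We write $[p]=\{1,\dots,p\}$. Bold capitals denote matrices over $\F_q$, and $\langle\bG\rangle$ is the column space of $\bG$. If the rows of $\bF$ are indexed by a set $S$ and $A\subseteq S$, then $\bF_A$ is $\bF$ with the rows outside $A$ set to zero.

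\section{System model and related results}\label{sec:model}

\subsection{Secure network function computation}

We use the model of~\cite{XCG}. A network $\cN$ is a finite directed acyclic graph, with parallel edges allowed, together with a set $S$ of $s$ sources and a sink $\gamma\notin S$. No edge enters a source, and $\gamma$ can be reached from every other node. For an edge set $C$, let $\tail(C)$ be the set of tails of its edges, and put
\begin{align*}
D_C&=\{\sigma\in S:\text{some path from $\sigma$ ends with an edge of $C$}\},\\
I_C&=\{\sigma\in S:\text{every path from $\sigma$ to $\gamma$ contains an edge of $C$}\},\\
J_C&=D_C\setminus I_C.
\end{align*}
The set $C$ is a \emph{cut} if $I_C\neq\emptyset$.

The target and security functions are $f(\mathbf{m})=\mathbf{m}\bF$ and $g(\mathbf{m})=\mathbf{m}\bG$ for $\mathbf{m}\in\F_q^{1\times s}$. In an $(\ell,n)$ code, each source $\sigma$ holds a pair $x_\sigma$ consisting of a message in $\F_q^\ell$ and a key in a finite set $\mathcal{K}_\sigma$. A source without a key has $|\mathcal{K}_\sigma|=1$. We call $x=(x_\sigma)_{\sigma\in S}$ an \emph{input}, and write $\bM(x)\in\F_q^{\ell\times s}$ for the matrix whose columns are its messages. The random input $X$ is uniform on $\prod_{\sigma\in S}(\F_q^\ell\times\mathcal{K}_\sigma)$.

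Each edge $e$ carries a message $y_e(x)\in\F_q^n$. If $e$ leaves a source $\sigma$, this is a function of $x_\sigma$. Otherwise it is a function of the messages entering the tail of $e$. These functions need not be linear. For an edge set $W$, let $y_W=(y_e)_{e\in W}$. The code is \emph{admissible} for $(\cN,f,g,r)$ if it has the following properties.
\begin{itemize}
\item \textbf{Decodability}: for every input $x$, the sink recovers $\bM(x)\bF$ from the messages entering it.
\item \textbf{Security}: $y_W(X)$ is independent of $\bM(X)\bG$ whenever $|W|\le r$.
\end{itemize}
The \emph{secure computing capacity} $\hC(\cN,f,g,r)$ is the supremum of $\ell/n$ over all admissible codes.

\subsection{The bounds of Xu, Chen and Ge}

Given edge sets $C_1,\dots,C_p$, we write throughout
\begin{equation}\label{eq:notation}
C=\bigcup_{j\in[p]}C_j,\qquad I_j=I_{C_j},\qquad I=\bigcup_{j\in[p]}I_j,
\end{equation}
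and
\begin{equation}\label{eq:t}
t=\dim\Big(\big(\langle\bF_{I_1}\rangle+\dots+\langle\bF_{I_p}\rangle\big)\cap\langle\bG\rangle\Big).
\end{equation}
Note that $I\subseteq I_C$. The sets $I_j$ may overlap, and the sum in~\eqref{eq:t}, written with $\oplus$ in~\cite{XCG}, is not required to be direct.

\begin{dfn}[\cite{XCG}]\label{dfn:weak}
A partition $\{C_1,\dots,C_p\}$ of a cut $C$ is \emph{weak} if, for every $j\in[p]$,
\[
I_j\neq\emptyset\qquad\text{and}\qquad D_{C_j}\subseteq I_j\cup J_C\cup(I_C\setminus I).
\]
\end{dfn}

\begin{thm}[{\cite[Theorem~5]{XCG}}]\label{thm:first}
Let $\{C_1,\dots,C_p\}$ be a weak partition of a cut $C$ with $t>0$. If $W\subseteq C$, $|W|\le r$ and $D_W\subseteq I$, then
\[
\hC(\cN,f,g,r)\le\frac{|C|-|W|}{t}.
\]
\end{thm}

\begin{thm}[{\cite[Theorem~6]{XCG}}]\label{thm:second}
Let $\{C_1,\dots,C_p\}$ be a weak partition of a cut $C$ with $t>0$. Let $B$ be an edge set with $D_B=J_C$ that meets every path from $J_C$ to $\tail(C)$. If $W\subseteq C\cup B$, $|W|\le r$ and $D_W\subseteq I\cup J_C$, then
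\[
\hC(\cN,f,g,r)\le\frac{|C\cup B|-|W|}{t}.
\]
\end{thm}

In~\cite{XCG}, such pairs $(C,W)$ and triples $(C,B,W)$ are called valid, and the bounds are written as minima over them.

\section{Upper bounds by counting}\label{sec:bounds}

In this section, we prove Theorems~\ref{thm:first} and~\ref{thm:second}. The idea is to find two inputs that look the same on $C\cup B$ but have different secrets, and to copy the part of one that lies in some $I_j$ into the other. The sink has to notice this change, but there is no path along which it can do so.

We need only one fact about network codes. Say that an edge $e$ \emph{distinguishes} two inputs $x$ and $z$ if $y_e(x)\neq y_e(z)$.

\begin{lem}\label{lem:trace}
If $e$ distinguishes $x$ and $z$, then $e$ is the last edge of a path that starts at a source $\sigma$ with $x_\sigma\neq z_\sigma$ and whose edges all distinguish $x$ and $z$. In particular, for any edge set $W$, the value $y_W(x)$ depends only on $(x_\sigma)_{\sigma\in D_W}$.
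\end{lem}
\begin{pf}
If $e$ leaves a source $\sigma$, then $x_\sigma\neq z_\sigma$. Otherwise some edge entering the tail of $e$ distinguishes $x$ and $z$, and we repeat with that edge. This stops because the graph is finite and acyclic.
\end{pf}

The next theorem contains both bounds.

\begin{thm}\label{thm:main}
Let $C_1,\dots,C_p$ and $B$ be edge sets, with $C$, $I_j$, $I$ and $t$ as in~\eqref{eq:notation} and~\eqref{eq:t}. Let $W\subseteq C\cup B$ with $|W|\le r$, and put $Z=I\cup D_W$. Suppose that
\begin{itemize}
\item[(a)] $D_B\cap I=\emptyset$;
\item[(b)] for each $j\in[p]$, every path that starts in $Z\setminus I_j$ and ends with an edge of $C_j$ contains an edge of $B$.
\end{itemize}
Then every admissible $(\ell,n)$ code for $(\cN,f,g,r)$ satisfies
\[
\ell t\le n\,(|C\cup B|-|W|).
\]
\end{thm}
\begin{pf}
Suppose that $\ell t>n(|C\cup B|-|W|)$. Let the columns of $\bP\in\F_q^{s\times t}$ be a basis of the subspace in~\eqref{eq:t}. Then $\bM(x)\bP$ takes all values in $\F_q^{\ell\times t}$, is a function of $\bM(x)\bG$, and depends only on the sources in $I$.

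\emph{Step 1: Pigeonhole.} Fix an input $x^0$. By security, for every $\bU\in\F_q^{\ell\times t}$ there is an input $x$ with
\[
\bM(x)\bP=\bU\qquad\text{and}\qquad y_W(x)=y_W(x^0).
\]
Both equations involve only the sources in $Z$, so we may choose $x$ equal to $x^0$ outside $Z$. This gives $q^{\ell t}$ inputs, while the messages on $(C\cup B)\setminus W$ take fewer than $q^{\ell t}$ values. Hence two of these inputs, $x$ and $x'$, satisfy
\begin{equation}\label{eq:collision}
y_{C\cup B}(x)=y_{C\cup B}(x').
\end{equation}
Since $\bM(x)\bP\neq\bM(x')\bP$ and $\langle\bP\rangle\subseteq\sum_j\langle\bF_{I_j}\rangle$, we have $\bM(x)\bF_{I_j}\neq\bM(x')\bF_{I_j}$ for some $j$.

\emph{Step 2: Splice.} Let $z$ be the input that equals $x'$ on $I_j$ and $x$ elsewhere. It differs from $x$ only within $I_j$, and from $x'$ only within $Z\setminus I_j$. Moreover,
\[
\bM(z)\bF-\bM(x)\bF=\big(\bM(x')-\bM(x)\big)\bF_{I_j}\neq\mathbf{0},
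\]
so by decodability some edge entering $\gamma$ distinguishes $z$ and $x$. Lemma~\ref{lem:trace} gives a path of such edges from $I_j$ to $\gamma$. By the definition of $I_j$, it contains an edge $e\in C_j$.

By~\eqref{eq:collision}, the edge $e$ also distinguishes $z$ and $x'$. Lemma~\ref{lem:trace} gives a path of edges distinguishing $z$ and $x'$ that starts in $Z\setminus I_j$ and ends with $e$. By (b), it contains an edge $b\in B$.

By~\eqref{eq:collision} again, $b$ also distinguishes $z$ and $x$. This is impossible, because $z$ and $x$ agree on $D_B$ by (a).
\end{pf}

\begin{pf}[Proof of Theorems~\ref{thm:first} and~\ref{thm:second}]
We check (a) and (b). The set $I$ is disjoint from $J_C$ and from $I_C\setminus I$. So by Definition~\ref{dfn:weak}, no path from $I\setminus I_j$ ends with an edge of $C_j$.

For Theorem~\ref{thm:first}, take $B=\emptyset$. Then (a) is trivial, and (b) is vacuous since $Z=I$.

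For Theorem~\ref{thm:second}, (a) holds since $D_B=J_C$. As $Z\subseteq I\cup J_C$, a path as in (b) starts in $J_C$. It passes through $\tail(C)$, and therefore meets $B$.\footnote{In~\cite{XCG}, separating edge sets are defined between disjoint sets of nodes, so $J_C\cap\tail(C)=\emptyset$. If one allows these sets to meet, first add to $B$ the edges of $C$ that leave $J_C$. This covers the paths with a single edge and changes neither $C\cup B$ nor $D_B$.}
\end{pf}

\begin{rmk}
The proof of Theorem~\ref{thm:second} in~\cite{XCG} uses a function $\widehat{\eta}'_{C_j}$ of the inputs at $I_j$ with the following property. Given $y_B$ and the inputs at $I_C\setminus I$, it determines $y_{C_j}$, and its entropy equals the conditional entropy of $y_{C_j}$. Such a function exists for linear encoding maps, but it need not exist for nonlinear ones. For instance, let $C_j$ carry the product $KV$ of independent uniform bits, where $K$ comes from $I_j$ and $V$ arrives through $B$. The function must then determine $K$, although $H(KV\mid V)$ is half a bit. The splice avoids this decomposition.
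\end{rmk}

The proof of the two bounds is complete, and we turn to two examples concerning their hypotheses. In both, a source \emph{shares} a symbol over a bundle of parallel edges by sending uniformly random symbols whose sum is that symbol, using fresh keys. The messages on any proper subset of the bundle are then uniform and independent of the symbol.

Theorem~\ref{thm:second} requires $B$ to intercept all of $J_C$, whereas condition (b) concerns only those sources of $J_C$ that reach $W$. This can give a strictly better bound.

\begin{example}\label{ex:strict}
Take sources $\sigma_1,\sigma_2,\sigma_3$ and middle nodes $v_1,v_2$. There are three single edges
\[
b:\sigma_2\to v_1,\qquad e_1:v_1\to\gamma,\qquad e_2:v_2\to\gamma,
\]
and five bundles of four parallel edges each:
\[
\sigma_1\to v_1,\qquad\sigma_1\to v_2,\qquad\sigma_3\to v_2,\qquad\sigma_2\to\gamma,\qquad\sigma_3\to\gamma.
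\]
Let $f=m_1+m_2+m_3$, let $g$ be the identity, and let $r=2$.

In Theorem~\ref{thm:main}, choose $p=1$, $C_1=\{e_1,e_2\}$, $B=\{b\}$ and $W=\{b,e_1\}$. Then $I=\{\sigma_1\}$, $D_B=\{\sigma_2\}$, $Z=\{\sigma_1,\sigma_2\}$ and $t=1$. The only path to be checked in (b) is $(b,e_1)$. Hence $\hC\le1$.

Rate $1$ is achievable. The source $\sigma_1$ shares $m_1$ to $v_2$, and $\sigma_2$ shares $m_2$ to $\gamma$. The source $\sigma_3$ shares a uniform key $k$ to $v_2$, and shares $m_3-k$ to $\gamma$. The edge $e_2$ carries $m_1+k$, and all remaining edges carry $0$. The sink adds up what it receives. The wiretapper sees only incomplete sets of shares and possibly $m_1+k$, which are jointly independent of the messages. Thus $\hC=1$.

In contrast, every bound from Theorem~\ref{thm:first} or~\ref{thm:second} is at least $2$. There are ten edge-disjoint paths to $\gamma$, two from $\sigma_1$ and four from each other source. So if $I_C\neq\{\sigma_1\}$, then $|C|\ge2|I_C|+2\ge2t+|W|$, and the claim follows. If $I_C=\{\sigma_1\}$, then $t=1$, and a bound below $2$ requires $|C\cup B|\le3$, where $B=\emptyset$ for Theorem~\ref{thm:first}. Then $C$ contains no whole bundle, so $e_1,e_2\in C$ and $J_C=\{\sigma_2,\sigma_3\}$. In Theorem~\ref{thm:first}, the condition $D_W\subseteq\{\sigma_1\}$ excludes $e_1$ and $e_2$ from $W$, so $|C|-|W|\ge2$. In Theorem~\ref{thm:second}, $B$ must contain all four edges from $\sigma_3$ to $v_2$, contrary to $|C\cup B|\le3$.
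\end{example}

For a weak partition, $y_C(x)$ and the inputs outside $I$ determine $\bM(x)\bP$. This is a key step in~\cite{XCG}, and it is what Step~2 shows when $B=\emptyset$ and $Z=I$. It is asked in~\cite[Remark~1]{XCG} whether this holds for every partition of $C$ into cuts. The answer is no.

\begin{example}\label{ex:partition}
Take sources $\sigma_1,\sigma_2$, each joined to a node $v$ by five parallel edges, and add the single edges
\[
e_1:v\to w,\qquad e_2:w\to\gamma,\qquad d_1:\sigma_1\to\gamma,\qquad d_2:\sigma_2\to\gamma.
\]
Let $f=m_1+m_2$, $g=m_1$ and $r=4$. The disjoint cuts $C_j=\{d_j,e_j\}$ have $I_j=\{\sigma_j\}$. Hence $I=S$, $t=1$, and we may take $\bP=\bG$.

Let each source share its message to $v$, let $e_1$ and $e_2$ carry $m_1+m_2$, and let $d_1$ and $d_2$ carry $0$. Four edges reveal only incomplete sets of shares and $m_1+m_2$, so this $(1,1)$ code is admissible. There are no sources outside $I$, and $y_C$ is independent of $m_1$, so the recovery property fails. The bound of Theorem~\ref{thm:first} also fails for this partition, since $W=C$ would give $\hC\le0$.
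\end{example}

\section{Conclusion}\label{sec:conclusion}

We have derived both upper bounds of~\cite{XCG} for vector linear target and security functions from one use of the pigeonhole principle and one splice of two inputs. The argument gives a bound that is at least as strong as both, and strictly stronger in Example~\ref{ex:strict}. Example~\ref{ex:partition} shows that some restriction on the partition is necessary. We have not addressed for which networks Theorem~\ref{thm:main} is tight, or how to find the best choice of edge sets efficiently.

\begin{thebibliography}{99}

\bibitem{AFKZ}
R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~1015--1030, 2011.

\bibitem{BGY}
Y.~Bai, X.~Guang, and R.~W. Yeung, ``Secure network function computation for linear functions, Part~II: Target-function security,'' arXiv:2504.17514, 2025.

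\bibitem{CY}
N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp.~424--435, 2011.

\bibitem{GBY}
X.~Guang, Y.~Bai, and R.~W. Yeung, ``Secure network function computation for linear functions---Part~I: Source security,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~1, pp.~676--697, 2024.

\bibitem{GYYL}
X.~Guang, R.~W. Yeung, S.~Yang, and C.~Li, ``Improved upper bound on the network function computing capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3790--3811, 2019.

\bibitem{HTYG}
C.~Huang, Z.~Tan, S.~Yang, and X.~Guang, ``Comments on cut-set bounds on network function computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, pp.~6454--6459, 2018.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{Shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp.~656--715, 1949.

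\bibitem{XCG}
M.~Xu, Q.~Chen, and G.~Ge, ``Network function computation with vector linear target function and security function,'' arXiv:2602.07316, 2026.

\bibitem{XGL}
M.~Xu, G.~Ge, and M.~Liu, ``Network function computation with different secure conditions,'' arXiv:2206.05468, 2022.

\bibitem{Yao}
A.~C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. 11th ACM Symp. Theory of Computing}, 1979, pp.~209--213.

\bibitem{ZF}
Q.~Zhou and F.-W. Fu, ``Secure network function computation for general target and security functions,'' arXiv:2604.01051, 2026.

\end{thebibliography}
\end{document}
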